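\documentclass[onecolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts}
\newcommand{\s}{\mathbf{s}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{Tokens, Credit, and the Optimal Loss of Schedule-Independent Partner Selection in Finite Cooperative Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users of a cooperative network bid for relaying at some times and provide it at others, and the virtual money that links these roles has no value of its own. This paper determines how closely such a network can approach centralized partner selection in exact equilibrium. There are $N\ge2k$ users, who meet in groups of a fixed size $k\ge3$. A random member helps at no cost. The others have i.i.d.\ private values on $[0,1]$ with a known density bounded above and away from zero, and possibly an atom at zero. A protocol may use only the tamper-proof records of the users present. It must make truthful bidding optimal, and it must give each user a payoff that does not depend on who meets whom. For a discount factor $1/(1+\rho)$ per meeting with $\rho$ small, the least possible loss per user is $\Theta((N\rho)^{2/3})$ if $N\le\rho^{-1/4}$, and $\Theta(\min\{1,\sqrt{\rho\ln(2N\rho^{1/4})}\})$ otherwise. Bilateral credit attains the first rate, and tokens supplemented by credit attain the second. If $N\rho^{1/4}\to\infty$ and $\rho\ln N\to0$, the loss is asymptotic to $\sigma\sqrt{\rho\ln(N\rho^{1/4})}$, where $\sigma$ is the standard deviation of a bidder's expected second-price payment given its value. A closed-form auction with one token balance per user loses $O(k\sqrt{\rho\ln N}+k^2\rho)$. This last bound also holds for multiple objects with independent, symmetric, bounded valuations.
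\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} terminal with a good channel can relay for a neighbor with a poor one, but only the neighbors know how much they need the help. Mukherjee and Kwon \cite{MK} proposed to choose the partner by a second-price auction in virtual money, which the helper later spends when its own channel fades. They analyzed a single stage and left the sequential game open, for one object and for several. In that game budgets are private, users switch between buying and selling, and the set of rivals keeps changing. Because the money is worth only the help it will buy, the sequential game decides whether bids mean anything at all. The underlying question is how much of the centralized performance survives when selfish users must settle their accounts locally.

Virtual currencies for wireless cooperation go back at least to \cite{BH}. Their equilibria have mainly been studied for a continuum of users, as in relay token systems \cite{XvdS} and karma economies \cite{Karma}, or in an approximate sense, as in scrip systems \cite{KFH} and artificial-currency auctions \cite{GBI}. Cs\'oka \cite{Csoka} recently proved asymptotic guarantees for every equilibrium of a virtual first-price auction among a fixed set of bidders.

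The closest quantitative results concern a fixed set of users who all take part in every round under one planner. Balseiro, Gurkan and Sun \cite{BGS} showed for two users, and Blanchard and Jaillet \cite{BJ} for any fixed number, that the optimal loss in exact equilibrium is $\Theta(1-\delta)$. Here $\delta$ is the discount factor, and the densities are bounded above and below. For general bounded values, \cite{BJ} gives $O(\sqrt{1-\delta})$. These mechanisms control the joint state of all users, which an ad hoc network cannot do. Local records have been studied in community enforcement \cite{Kandori,Takahashi} and in monetary theory \cite{Koch}. To our knowledge, the optimal loss under local records and private values has not been determined as a function of population size and patience.

We determine it for \emph{robust} protocols, under which a user gains nothing by misreporting or by influencing who meets whom. The second requirement reflects mobile users who form their own groups. We treat the payment rule as a design variable, so the results are not about the unmodified second-price rule of \cite{MK}. With $\rho=(1-\delta)/\delta$, the results are as follows.
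\begin{itemize}
\item We give a closed-form token auction in which truthful bidding is an exact equilibrium for any finite population, with private budgets and arbitrary mobility. Each user loses $O(k\sqrt{\rho\ln N}+k^2\rho)$ in groups of size $k$. Multiple subcarriers with independent, symmetric, bounded valuations are allowed.
\item For a single object, fixed $k\ge3$, $N\ge2k$, small $\rho$, and i.i.d.\ values with a density bounded above and below, we find the optimal loss up to constant factors. The converse allows records of unlimited size. Bilateral credit is order-optimal up to $N=\rho^{-1/4}$, where the law changes. The leading constant is found when $N\rho^{1/4}\to\infty$ and $\rho\ln N\to0$.
\item In the same model, and as $\rho\to0$, the loss vanishes if and only if $\rho\ln N\to0$. If the values are atomless with a nondecreasing hazard rate and $\rho\ln N\to\infty$, then no robust protocol asymptotically beats random selection.
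\end{itemize}

Several tools are borrowed. They are promised utilities and self-generation \cite{APS,FLM}, the link between curvature and the rate of convergence \cite{HT,BJ}, expected-externality payments \cite{AGV}, and the payment identity of \cite{Myerson}. Bilateral accounts come from favor trading and credit networks \cite{Mobius,DGGP}. The last step of Theorem~7 is the money-burning argument of \cite{MM,HR}.

Section~\ref{sec:model} gives the model and the main theorem, and Section~\ref{sec:back} collects the auction-theoretic tools. Section~\ref{sec:upper} constructs the protocols and Section~\ref{sec:lower} proves the converse bounds. Section~\ref{sec:disc} discusses the assumptions, and Section~\ref{sec:concl} concludes.

\emph{Notation}: Sets are in script and record profiles are in boldface. The positive constants $c,C$, and those hidden in $O(\cdot)$ and $\Theta(\cdot)$, may change from line to line. Except in Theorem~2, they may depend on the group size and the value distribution. They never depend on $N$ or $\rho$.

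\section{COOPERATIVE SYSTEM MODEL}\label{sec:model}

\subsection{Meetings and Payoffs}
The network has $N$ users. Meetings take place one at a time, each among a group $\G$ of $k$ users, where $k\ge3$ and $N\ge2k$. We assume the following.
\begin{enumerate}
\item[(\emph{A}1)] Once the group has formed, a uniformly random member $h$ becomes the helper. It can serve at most one other member, at no cost. We put $x_h=0$.
\item[(\emph{A}2)] Each other member $i$ privately draws a fresh value $x_i\in[0,1]$ for being served, independently from a known distribution $F$. On $(0,1]$, $F$ has a density bounded above and away from zero. It may have an atom at $0$, in which case the number of interested rivals is uncertain.
\item[(\emph{A}3)] A user's payoff is the expectation of $(1-\delta)\sum_{n\ge0}\delta^nU_n$, where $U_n$ is the value it receives in its $(n+1)$th meeting. We write $\rho=(1-\delta)/\delta$.
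\item[(\emph{A}4)] The groups are chosen by a \emph{schedule}. This is any rule, possibly random and dependent on the entire past, that gives every user infinitely many meetings.
\end{enumerate}
Assumption (\emph{A}3) agrees with discounting in calendar time when users meet in synchronous rounds, or according to Poisson clocks of equal rate.

The centralized rule serves the highest value, which gives each user the payoff
\[
u^*=\frac1k\,E\Big[\max_{i\in\G}x_i\Big].
\]
Let $X\sim F$, and let $Y$ be the maximum of $k-2$ independent values. In a second-price auction, a bidder of value $x$ expects to pay $t^*(x)=E[Y\,1\{Y\le x\}]$. Define $\sigma^2=\operatorname{Var}t^*(X)>0$. For example, $\sigma^2=1/45$ when $k=3$ and $F$ is uniform.

\subsection{Local and Robust Protocols}
Each user carries a tamper-proof record of arbitrary size. At a meeting the bidders submit sealed bids in $[0,1]$. A \emph{local protocol} then selects at most one winner and rewrites the records of $\G$. It may use $\G$, $h$, the records of $\G$, the bids and fresh randomness, and nothing else. All rules are measurable. Let $\mathcal S$ be the set of record profiles reachable from the initial profile $\s_0$ by any meetings and bids.

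A local protocol is \emph{robust} if there are functions $V_i$ on $\mathcal S$ such that, from every $\s\in\mathcal S$ and under every schedule:
\begin{enumerate}
\item[(\emph{R}1)] user $i$ obtains the payoff $V_i(\s)$ when everyone bids truthfully;
\item[(\emph{R}2)] truthful bidding is optimal for $i$ when the others bid truthfully, for every current helper and own value, even if $i$ sees all records and the entire past.
\end{enumerate}
By (\emph{R}1), nobody profits from seeking out or avoiding particular partners. By (\emph{R}2), truthful bidding is an equilibrium whatever users know or believe about the topology and about each other's budgets.

Call $D_i=u^*-V_i$ the \emph{deficit} of user $i$. The \emph{loss} of a protocol is $\frac1N\sum_iD_i(\s_0)$. Let $L(N,\rho)$ be the infimum of the loss over all robust local protocols. Never serving anyone is robust, so $L\le u^*$.

\emph{Theorem 1}: Assume (\emph{A}1)--(\emph{A}4), and put $M=N\rho^{1/4}$. There is $\rho_0=\rho_0(k,F)>0$ such that, for all $\rho\le\rho_0$ and $N\ge2k$,
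\begin{equation}
L(N,\rho)=\begin{cases}
\Theta\big((N\rho)^{2/3}\big), & M\le1,\\[1mm]
\Theta\big(\min\{1,\sqrt{\rho\ln(2M)}\}\big), & M\ge1.
\end{cases}\label{eq:main}
\end{equation}
Moreover, if $M\to\infty$ and $\rho\ln N\to0$, then
\begin{equation}
L(N,\rho)=(1+o(1))\,\sigma\sqrt{\rho\ln M}.\label{eq:sharp}
\end{equation}

The proof is completed in Section~\ref{sec:lower}. Informally, a user who admits to a low value must be promised more in the future. Those who have been promised the most may then meet one another, and their group must still be able to keep all its promises. The larger the network, the more often this selection can be repeated, and the lower the initial promise must be.

\section{AUCTION-THEORETIC BACKGROUND}\label{sec:back}

\subsection{Continuation Payoffs}
Consider one meeting, and let primes denote quantities after it. Let $u_i$ be the expected value that member $i$ receives, before $h$ is drawn. Given $h$, let $q_i(x)$ be the probability that bidder $i$ is served when it bids $x$, and put
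\[
t_i(x)=xq_i(x)-\int_0^xq_i(w)\,dw,\qquad t_h=0 .
\]

\emph{Proposition 1}: Every robust protocol has the following properties at every $\s\in\mathcal S$.

(a) $V_i$ is determined by the records of any group that contains $i$. A meeting does not change $V_i$ for nonmembers.

(b) The deficits of any $k$ users have a nonnegative sum. Hence $L\ge0$, and fewer than $k$ deficits are negative. If $P=\sum_i\max\{-D_i,0\}$, then the $k$th smallest deficit is at least $P/k$.

(c) For a member $i$, put $z_i=(V_i'-V_i)/\rho$. Then $E[z_i]=V_i-u_i$. Given $h$, the function $q_i$ is nondecreasing, and $E[z_i\mid h,x_i]+t_i(x_i)$ does not depend on $x_i$.

\emph{Proof}: Use a schedule that begins with $n$ meetings of one group. Up to an error $\delta^n$, the members' payoffs depend only on that group's records, and they sum to at most $ku^*$. Let $n\to\infty$. This gives the first claims of (a) and (b). Since $N\ge2k$, a nonmember of a meeting belongs to a group disjoint from it, which gives the rest of (a). The $k$ smallest deficits include all the negative ones, and the nonnegative ones among them sum to at least $P$. This gives the rest of (b).

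By (\emph{R}1), $V_i=(1-\delta)u_i+\delta E[V_i']$, which is $E[z_i]=V_i-u_i$. By (\emph{R}2), the bid $b=x$ maximizes $xq_i(b)+E[z_i\mid h,\text{bid }b]$. The maximum is therefore a convex function of $x$ with subgradient $q_i(x)$. Integrating gives (c), as in \cite{Myerson}. $\blacksquare$

For the constructions, it suffices to track an upper bound on what each user can be promised. We call this bound its \emph{capacity}. A \emph{stage mechanism} consists of an allocation rule and virtual transfers $y_i$ with $E[y_i]=0$. We require truthful bidding to maximize each bidder's expected value plus transfer, given $h$ and its own value.

\emph{Proposition 2}: Suppose that each user's record determines a capacity $Z_i\in[0,1]$. Suppose that every meeting, possibly after raising the members' capacities, runs a stage mechanism and updates the records locally so that, for all bids,
\begin{equation}
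0\le Z_i+\rho z_i\le Z_i',\qquad\text{where } z_i=Z_i-u_i+y_i.\label{eq:cap}
\end{equation}
Then there is a robust protocol that gives every user exactly its initial capacity.

\emph{Proof}: Add to the record a promise $V_i\in[0,Z_i]$, initially equal to $Z_i$. At a meeting, after any raise, put $\pi_i=V_i/Z_i$, or $\pi_i=0$ if $Z_i=0$. Deliver the service allocated to $i$ with probability $\pi_i$, and set $V_i'=\pi_i(Z_i+\rho z_i)\in[0,Z_i']$.

Let $U_i$ be the value that the stage mechanism allocates to $i$. The expectation of $(1-\delta)$ times the delivered value plus $\delta V_i'$ is that of
\[
\pi_i\big[Z_i+(1-\delta)(U_i+y_i-u_i)\big].
\]
Truthful bidding maximizes it, and its mean is then $V_i$. The promise does not change between the meetings of $i$. Thus the discounted value received so far, plus the discounted promise, is a bounded martingale under truthful bidding and a supermartingale under any deviation by $i$. This holds for every schedule, and passing to the limit gives (\emph{R}1) and (\emph{R}2). $\blacksquare$

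\subsection{The Weighted Auction}
Fix weights $\lambda_i\ge0$ on $\G$, not all zero, and call $i$ \emph{active} if $\lambda_i>0$. The \emph{weighted auction} chooses the allocation that maximizes $\sum_i\lambda_iU_i$ according to the bids. Inactive users receive no service and no transfer. For active users put $\Lambda_j=\sum_{i\ne j}\lambda_i$ and
\begin{equation}
\tau_j=-\sum_{i\ne j}\frac{\lambda_i}{\lambda_j}\Big(E[U_i\mid h,x_j]-E[U_i\mid h]\Big),\qquad
y_i=-\tau_i+\sum_{j\ne i,\ j\text{ active}}\frac{\lambda_j\tau_j}{\Lambda_j},\label{eq:agv}
\end{equation}
where $\tau_j$ is evaluated at the bid of $j$. This is a weighted form of the mechanism of \cite{AGV}.

\emph{Proposition 3}: The weighted auction is a stage mechanism, and
\[
\sum_i\lambda_iy_i=0,\qquad |y_i|\le k,\qquad\sum_i\lambda_iu_i\ge u^*\sum_i\lambda_i .
\]

\emph{Proof}: Up to terms that it cannot affect, an active bidder $j$ maximizes $E[\sum_i\lambda_iU_i]/\lambda_j$, so truthful bidding is optimal. Each $\tau_j$ has mean zero. Summing (\ref{eq:agv}) with the weights gives the first identity. By definition $|\lambda_j\tau_j|\le\Lambda_j$. Two bids cannot have values of $\tau_j$ that differ by more than $1$, since the costlier one would never be truthful. Hence $|\tau_j|\le1$ and $|y_i|\le k$. The last inequality follows by comparison with the centralized allocation. $\blacksquare$

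We also use the \emph{lottery}, for groups in which every $Z_i\le u^*/k$. One member is drawn uniformly, and with a suitable probability it dictates the allocation and is the only one served. A dictator expects at least $u^*$, so these probabilities can be set to give $u_i=Z_i$. No transfers are needed, and $z_i=0$.

With equal weights, $\tau_j$ becomes $\tau_j^*=t^*(x_j)-E[t^*(X)]$ for bidders, and $\tau_h^*=0$. The transfers are then
\begin{equation}
y_i^*=-\tau_i^*+\frac1{k-1}\sum_{j\ne i}\tau_j^*,\qquad |y_i^*|\le2,\qquad E\Big[\sum_i(y_i^*)^2\,\Big|\,h\Big]=k\sigma^2.\label{eq:ystar}
\end{equation}
The last identity holds because each of the $k-1$ independent terms $\tau_j^*$ contributes $\sigma^2(1+\frac1{k-1})$. By symmetry, $E[(y_i^*)^2]=\sigma^2$.

\emph{Proposition 4}: Let the weights have maximum $1$ and minimum $1-\alpha$.

(a) The weighted auction satisfies $\sum_i\lambda_iu_i\ge u^*\sum_i\lambda_i+c\alpha^2$.

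(b) If $\alpha\le1/2$, it satisfies $|u_i-u^*|\le C\alpha$, and $|y_i-y_i^*|\le C\alpha$ for all bids.

(c) For an arbitrary allocation rule, put $\ell=ku^*-\sum_iu_i\ge0$. Then $|u_i-u^*|\le C\sqrt\ell$ and $E|t_i(x_i)-t^*(x_i)|\le C\sqrt\ell$.

\emph{Proof}: (a) Let $\lambda_j=1$ and $\lambda_l=1-\alpha$. With probability at least $c\alpha$, both users are bidders, $x_l\ge1/2$, $(1-\alpha/2)x_l\le x_j<x_l$, and all other values are below $1/2$. On this event the weighted auction beats the centralized allocation by at least $\alpha/4$ in weighted value. Elsewhere it does no worse.

(b) The density bound gives
\begin{equation}
\Pr(\text{the highest value is positive and within $\theta$ of the second highest})\le C\theta.\label{eq:gap}
\end{equation}
The two allocations give different values only on this event with $\theta=\alpha$, which bounds $u_i-u^*$. For a bidder $j$, the function $\tau_j(x)$ is $E[Y'1\{Y'\le x\}]$ minus its mean, where $Y'=\max_{i\ne j}\lambda_ix_i/\lambda_j$. Now $|Y'-\max_{i\ne j}x_i|\le2\alpha$, and the latter maximum has a bounded density on $(0,1]$. So $|\tau_j-\tau_j^*|\le C\alpha$. Finally, $\lambda_j/\Lambda_j=1/(k-1)+O(\alpha)$.

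(c) By (\ref{eq:gap}) and Markov's inequality, the probability that the highest value is positive and is not served is at most $C\theta+\ell/\theta$ for every $\theta>0$. It is therefore at most $C\sqrt\ell$. Outside this event, every user with a positive value is treated as under the centralized rule. This bounds $u_i-u^*$. It also gives $E[|q_i(x_i)-q^*(x_i)|\,1\{x_i>0\}]\le C\sqrt\ell$, where $q^*=F^{k-2}$. The lower bound on the density gives the same estimate for $\int_0^1|q_i-q^*|$, averaged over $h\ne i$. Since $t^*(x)=xq^*(x)-\int_0^xq^*$, the claim follows. $\blacksquare$

\section{PARTNER SELECTION WITH TOKENS AND CREDIT}\label{sec:upper}

\subsection{One Token Balance per User}
The first protocol does not need (\emph{A}2) or a single object. In the \emph{multiple-object model}, the helper's subcarriers can be assigned in finitely many ways. Given $h$, the bidders independently draw private valuations, which map assignments into $[0,1]$, and a bid is a reported valuation. Service to one user can be withheld without affecting the others. The known distribution is symmetric across users, and $u^*$ is each member's expected value under the welfare-maximizing rule. Propositions~2 and~3 and the lottery apply to this model with the same proofs.

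\emph{Theorem 2}: In the single-object or multiple-object model, suppose that
\[
\Delta=2(k+1)\sqrt{\rho\ln N}+2(k+1)^2\rho\le u^* .
\]
Then there is a robust protocol in which every user obtains exactly $u^*-\Delta$. Each record is a single token balance, every user starts with one token, and the total supply never increases.

\emph{Proof}: Put
\[
\kappa=\frac{\sqrt{\ln N/\rho}}{k+1},\qquad d=(k+1)^2\rho(\kappa+2),\qquad Z_i=u^*-\Delta+\frac{\ln w_i}{\kappa},
\]
where $w_i$ is the balance of user $i$. Note that $\Delta=d+(\ln N)/\kappa$. Hence every $Z_i\le u^*-d$ as long as $\sum_iw_i\le N$.

At a meeting, give weight $w_i$ to each member with $Z_i\ge(k+1)\rho$, and weight zero to the others. If nobody is active, run the lottery, which is possible because $(k+1)\rho\le u^*/k$. Otherwise run the weighted auction and set
\begin{equation}
w_i'=w_i\,e^{\kappa\rho z_i},\qquad z_i=Z_i-u_i+y_i.\label{eq:token}
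\end{equation}
Then $Z_i'=Z_i+\rho z_i$. This is nonnegative, since $|z_i|\le k+1$ for active users and $z_i=Z_i$ for inactive ones.

It remains to check the supply. Let $W$ be the total balance of the active members. Proposition~3 gives $\sum_{\rm active}w_iz_i\le-dW$. Also $\kappa\rho|z_i|\le\sqrt{\rho\ln N}\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. So the total balance of the active members changes by at most
\[
\kappa\rho W\big(-d+\kappa\rho(k+1)^2\big)=-2\kappa\rho^2(k+1)^2W .
\]
Each inactive member has $w_i\le W$ and gains at most $2\kappa\rho^2(k+1)W$. There are fewer than $k$ of them, so the supply does not increase. Proposition~2 now applies. Since $V_i=Z_i$ throughout, the balance is the whole record. $\blacksquare$

With a single object, the winner is the active bidder with the largest product $w_ix_i$. In token terms, everyone bids in proportion to both its value and its budget.

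\subsection{Bilateral Credit}
Fix $d\in(0,1]$ and a small constant $\nu=\nu(k,F)>0$, chosen in the proof below. Put
\[
T=\frac{\arctan(1/\sqrt d)}{\nu\sqrt d}\le\frac{\pi}{2\nu\sqrt d}.
\]
Let $B$ be the even convex function with $B(0)=0$ and
\[
B'(\beta)=\sqrt d\,\tan(\nu\sqrt d\,\beta)\ \text{ for }|\beta|\le T,\qquad B'(\beta)=\operatorname{sign}\beta\ \text{ for }|\beta|>T .
\]
Then $|B'|\le1$ and $0\le B''\le\nu(d+B'^2)$ almost everywhere.

Each pair of users keeps an account $\beta_{ij}=-\beta_{ji}\in[-T,T]$, stored in both records. It adds $\rho\,v(\beta_{ij})$ to the capacity of $i$, where $v(\beta)=\beta-B(\beta)$. The function $v$ is concave, nondecreasing, and constant on $[T,\infty)$. It satisfies $v(0)=0$ and $|v|\le2T$ on $[-T,T]$.

\emph{Proposition 5}: Suppose that $(k+1)\rho\le Z_i\le u^*-d$ for all $i\in\G$ and all settings of the accounts within $\G$. Then the meeting can be run as required in Proposition~2 by changing only these accounts.

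\emph{Proof}: First move to the setting that maximizes $\sum_{i\in\G}Z_i$ among those that lower no capacity. This setting is Pareto optimal. Since $v$ is concave, it maximizes $\sum_i\lambda_iZ_i$ for some nonzero $\lambda\ge0$, which we select measurably. Normalize so that $\max_i\lambda_i=\lambda_j=1$, and let $\min_i\lambda_i=1-\alpha$.

For $i\ne j$, the account $\beta=\beta_{ij}$ maximizes $\lambda_iv(\beta)+v(-\beta)$. Therefore $B'(\beta)=-(1-\lambda_i)/(1+\lambda_i)$, and
\begin{equation}
|B'(\beta)|\le\alpha,\qquad v'(\beta)\ge1,\qquad v'(-\beta)=\lambda_iv'(\beta).\label{eq:foc}
\end{equation}
Run the weighted auction with these weights. Then $|z_i|\le k+1$, so $Z_i+\rho z_i\ge0$. By Propositions~3 and~4(a), there is a constant $c_1\in(0,1]$ with
\[
\sum_i\lambda_iz_i\le-c_1(d+\alpha^2)\quad\text{for all bids.}
\]

Choose $\nu=c_1/(3k(k+2)^2)$, and put $\zeta=\frac32\nu(k+2)^2(d+\alpha^2)\le1$. For each $i\ne j$, replace $\beta=\beta_{ij}$ by
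\[
\tilde\beta=\beta+(z_i+\zeta)/v'(\beta).
\]
The step has length at most $k+2$. The logarithmic derivative of $d+B'^2$ is at most $2\nu$ in absolute value, so $B''\le3\nu(d+\alpha^2)$ along the step. The first-order Taylor remainders of $v$ at $\pm\beta$ are thus at most $\zeta$. By (\ref{eq:foc}),
\[
v(\tilde\beta)\ge v(\beta)+z_i,\qquad v(-\tilde\beta)\ge v(-\beta)-\lambda_iz_i-2\zeta .
\]
The first inequality is (\ref{eq:cap}) for $i$. Summing the second over $i\ne j$ shows that $Z_j/\rho$ changes by at least
\[
z_j+c_1(d+\alpha^2)-2k\zeta=z_j,
\]
which is (\ref{eq:cap}) for $j$. Finally, clip $\tilde\beta$ to $[-T,T]$. This lowers neither capacity, because $v$ is nondecreasing and is constant beyond $T$. $\blacksquare$

\emph{Theorem 3}: Under (\emph{A}1)--(\emph{A}4), $L(N,\rho)\le C(N\rho)^{2/3}$. When $N\rho$ is below a constant, bilateral credit achieves this bound.

\emph{Proof}: Since $L\le u^*$, we may assume that $N\rho$ is small. Take $d=(\pi N\rho/\nu)^{2/3}$ and $Z_i=u^*-2d+\rho\sum_{j\ne i}v(\beta_{ij})$, with all accounts initially zero. The last term has magnitude at most $2\rho NT\le d$. So $Z_i\in[u^*-3d,\,u^*-d]$ for every setting. Propositions~5 and~2 give a protocol with loss $2d$. $\blacksquare$

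\subsection{Tokens with Credit among the Richest Users}
Theorems~2 and~3 leave a gap near $M=1$. To close it, we sell the right to open credit accounts for a one-time fee in tokens. The token supply then limits the number of account holders to $O(\rho^{-1/4})$, and credit stops tokens from concentrating further among them. To obtain the right constant, we also replace the exponential relation between capacity and balance by a Gaussian one.

\emph{Theorem 4}: Assume (\emph{A}1)--(\emph{A}4). For every $\sigma_+>\sigma$ there are constants $C_+,d_+>0$, depending on $k,F,\sigma_+$, with the following property. If $M\ge1$ and $\sigma_+\sqrt{\rho\ln M}+2\sqrt\rho\le d_+$, then
\[
L(N,\rho)\le\sigma_+\sqrt{\rho\ln M}+C_+\sqrt\rho .
\]

\emph{Proof}: See the Appendix.

\section{CONVERSE BOUNDS}\label{sec:lower}

\subsection{Spreading of Promises}
Truthful bidding forces the promises in a group to spread out, unless the group wastes value. The next result measures this with a convex test function. By an \emph{outcome} of a meeting we mean a helper, a bid profile and a draw of the protocol's randomness.

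\emph{Proposition 6}: There is a constant $C_1$ with the following property. Fix a robust protocol, a profile in $\mathcal S$ and a group $\G$. Let $\varphi$ be convex with a Lipschitz derivative, and put $\lambda_i=-\varphi'(D_i)$. Suppose that, for some $\bar\lambda>0$ and $\varepsilon,\gamma\in(0,1/2]$, every $i\in\G$ satisfies
\[
(1-\varepsilon)\bar\lambda\le\lambda_i\le\bar\lambda,\qquad \varphi''\ge\gamma\lambda_i/\rho\ \text{ a.e.\ on }[D_i-4\rho,\,D_i+4\rho].
\]
Then some outcome of a meeting of $\G$ increases $\sum_{i=1}^N\varphi(D_i)$ by at least
\begin{equation}
\rho\sum_{i\in\G}\lambda_i\Big[\frac{\gamma\sigma^2}2-D_i-C_1(\varepsilon^2+\gamma^2)\Big].\label{eq:gain}
\end{equation}

\emph{Proof}: By Proposition~1(a), the increase is $I=\sum_{i\in\G}[\varphi(D_i-\rho z_i)-\varphi(D_i)]$. The function $z\mapsto\varphi(D_i-\rho z)-\varphi(D_i)-\rho\lambda_iz$ is convex and vanishes to first order at $0$. Its second derivative is at least $\rho\gamma\lambda_i$ on $[-4,4]$. Hence, for all real $z$ and all $|p|\le4$,
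\begin{equation}
\varphi(D_i-\rho z)-\varphi(D_i)\ge\rho\lambda_i\big[(1+\gamma p)z-\gamma p^2/2\big].\label{eq:tangent}
\end{equation}

Put $g_i=\frac k{k-1}\tau_i^*$ and $\bar g=\frac1k\sum_ig_i$, so that $y_i^*=\bar g-g_i$ and $|\bar g|\le1$. The variable $R=1-\gamma\bar g$ is at least $1/2$ and has mean one. Apply (\ref{eq:tangent}) with $p=y_i^*/R$. Since $R(1+\gamma p)=1-\gamma g_i$,
\[
E[RI]\ge\rho\sum_i\lambda_i\Big(E[z_i]-\gamma E[g_iz_i]-\frac\gamma2E\big[(y_i^*)^2/R\big]\Big).
\]

We evaluate the three terms, with $\ell$ as in Proposition~4(c). First, $E[z_i]=-D_i+u^*-u_i$. Second, $g_i$ depends only on $(h,x_i)$ and has mean zero given $h$. So Propositions~1(c) and~4(c) give
\[
-E[g_iz_i]=E[g_it_i(x_i)]=E[g_it^*(x_i)]+O(\sqrt\ell)=\sigma^2+O(\sqrt\ell).
\]
Third, $E[(y_i^*)^2/R]=\sigma^2+O(\gamma)$. Proposition~4(c) also gives $\sum_i\lambda_i(u^*-u_i)\ge\bar\lambda(\ell-C\varepsilon\sqrt\ell)$. Therefore
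\[
E[RI]\ge\rho\sum_i\lambda_i\Big(\frac{\gamma\sigma^2}2-D_i\Big)+\rho\bar\lambda\big(\ell-C(\varepsilon+\gamma)\sqrt\ell-C\gamma^2\big).
\]
The last bracket is at least $-C(\varepsilon^2+\gamma^2)$ for every $\ell\ge0$, and $\bar\lambda\le\sum_i\lambda_i$. Since $R$ is a probability density, some outcome has $I\ge E[RI]$. $\blacksquare$

Write $\Phi(\s)=\sum_{i=1}^N\varphi(D_i(\s))$. Payoffs lie in $[0,1]$, so $\Phi$ is bounded on $\mathcal S$. It cannot increase by a fixed positive amount indefinitely. Both bounds below rest on this fact.

\subsection{Small Networks}
\emph{Theorem 5}: Under (\emph{A}1)--(\emph{A}4), there are $c_0,\rho_0>0$ such that $L(N,\rho)\ge c_0\min\{(N\rho)^{2/3},\sqrt\rho\}$ for all $\rho\le\rho_0$.

\emph{Proof}: Put $d=c_0\min\{(N\rho)^{2/3},\sqrt\rho\}$, and suppose that a robust protocol has loss at most $d$. Let $A=10k$ and $\gamma=24d/\sigma^2$. Take $\varphi(D)=-D+\psi(D)$, where $\psi$ is continuously differentiable, vanishes for $D\ge Ad$, has $\psi''=2\gamma/\rho$ on $[-Ad,Ad]$, and is affine for $D\le-Ad$. Since $d^2\le c_0^2\rho$, a small $c_0$ gives $|\psi'|\le1/(4A)$. Thus $-\varphi'\in[1,2]$ and
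\[
0\le\psi(D)\le\tfrac14d+\tfrac14\max\{-D,0\}.
\]
In particular, $\Phi(\s_0)\ge-Nd$.

Consider any profile with $\Phi\ge-Nd$. Order its deficits as $D_{(1)}\le\dots\le D_{(N)}$, and let $H$ be their sum. Proposition~1(b) gives $H\ge(N-k)D_{(k)}\ge P$. Hence $-Nd\le-H+Nd/4+H/4$, and so $H\le3Nd$.

Let $n=\lceil N/2\rceil\ge k$. The first $n$ deficits have a nonnegative sum, and $N-n\ge N/3$. Thus $D_{(n)}\le9d$ and $D_{(1)}\ge-P\ge-9kd$. These $n$ deficits lie in an interval of length at most $12kd$, and they contain at least $N/(4k)$ disjoint blocks of $k$ consecutive deficits. In one block, all deficits are within $48k^2d/N$ of each other.

Apply Proposition~6 to that block, with $\varepsilon=Cd^2/(\rho N)$. The curvature condition holds because $\lambda_i\le2$, and because $4\rho\le kd$ when $\rho_0$ is small. We have $\varepsilon^2\le Cc_0^3d$ and $\gamma^2\le Cd^2$. Choosing $c_0$ and then $\rho_0$ small makes each bracket in (\ref{eq:gain}) at least $12d-9d-2d=d$.

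So from every profile with $\Phi\ge-Nd$, some meeting can raise $\Phi$ by at least $\rho d$. This contradicts the boundedness of $\Phi$. $\blacksquare$

\subsection{Large Networks}
\emph{Theorem 6}: Assume (\emph{A}1)--(\emph{A}4). For every $\sigma_-\in(0,\sigma)$ there are constants $C_-,d_->0$, depending on $k,F,\sigma_-$, such that for all $M\ge1$,
\[
L(N,\rho)\ge\min\big\{d_-,\ \sigma_-\sqrt{\rho\ln M}\big\}-C_-\sqrt\rho .
\]

\emph{Proof}: Fix $\sigma_-<\sigma_1<\sigma_2<\sigma$. Constants in this proof may depend on these numbers. Take a robust protocol with loss $L_0$, and put $a=\sqrt\rho$ and $\bar D=L_0+a$. We may assume that $\bar D\le d_-$, where $d_-$ will be small. Define
\[
\kappa(D)=\frac{2\max\{D,a\}}{\sigma_1^2\rho}\,1\{-a\le D\le\bar D\},\qquad
\lambda(D)=\exp\Big(-\int_{-a}^D\kappa\Big),\qquad\varphi(D)=\int_D^{\bar D}\lambda .
\]
Then $\varphi''=\kappa\lambda$ and $\lambda\le1$. Write
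\[
\lambda_0=\lambda(\bar D)=e^{-3/\sigma_1^2}\,e^{-\bar D^2/(\sigma_1^2\rho)} .
\]
By Jensen's inequality, $\Phi(\s_0)\ge N\varphi(L_0)\ge N\lambda_0a$.

Put $\varepsilon=\varepsilon_0\rho^{1/4}$ for a small constant $\varepsilon_0$. Cut $[0,\bar D-4\rho]$ into consecutive cells on each of which $\ln\lambda$ falls by $\varepsilon$, or by less on the last cell. Each cell has length at most $C\varepsilon a$.

Suppose that a cell contains the deficits of $k$ users, and let $\mu$ be the maximum of $a$ and these deficits. On each interval $[D_i-4\rho,D_i+4\rho]$ we have
\[
\kappa\ge\frac{2\mu(1-C\varepsilon-4a)}{\sigma_1^2\rho},\qquad\lambda\ge\lambda(D_i)\,e^{-Cd_-}.
\]
For small $d_-$, Proposition~6 therefore applies with $\gamma=2\mu/\sigma_2^2$. Each bracket in (\ref{eq:gain}) is at least
\[
\mu\big(\sigma^2/\sigma_2^2-1-C_1\varepsilon_0^2-Cd_-\big)\ge ca
\]
when $\varepsilon_0$ and $d_-$ are small. So some outcome raises $\Phi$ by at least $c\rho a\lambda_0$. Repeating this finitely many times, we reach a profile with $\Phi\ge N\lambda_0a$ in which every cell contains fewer than $k$ deficits.

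We bound $\Phi$ at this profile, assuming for the moment that $N\lambda_0\ge2k$.
\begin{itemize}
\item On $[0,\bar D]$ we have $\varphi\le Ca\lambda$, and $\lambda\le e^{-j\varepsilon}$ on the $j$th cell, $j=0,1,\dots$. So the cells contribute at most $Ca/\varepsilon$.
\item Each deficit in $(\bar D-4\rho,\bar D]$ contributes at most $8\rho\lambda_0$. Together they contribute at most $N\lambda_0a/2$.
\item The negative deficits contribute at most $k\varphi(0)+P\le Ca+P$.
\item The deficits above $\bar D$ contribute a nonpositive amount. If $P>k\bar D$, then at least $N-k$ deficits are at least $P/k$ by Proposition~1(b). They contribute at most $-(N-k)\lambda_0(P/k-\bar D)\le-(P-k\bar D)$.
\end{itemize}
Adding these bounds gives $N\lambda_0a/2\le Ca/\varepsilon+k\bar D$. With $t=\bar D/a\ge1$, this yields $N\lambda_0\le C\rho^{-1/4}t$. The same inequality is trivial if $N\lambda_0<2k$. Taking logarithms,
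\[
\ln M\le t^2/\sigma_1^2+\ln t+C\le t^2/\sigma_-^2+C' .
\]
Hence $L_0=(t-1)a\ge\sigma_-\sqrt{\rho\ln M}-C_-\sqrt\rho$. $\blacksquare$

\emph{Proof of Theorem 1}: Note that $(N\rho)^{2/3}=M^{2/3}\sqrt\rho$. For $M\le1$, (\ref{eq:main}) follows from Theorems~3 and~5.

For $M\ge1$, the upper bound follows from Theorem~4 and $L\le u^*$. Theorem~5 gives $L\ge c_0\sqrt\rho$, and Theorem~6 then gives $(1+C_-/c_0)L\ge\min\{d_-,\sigma_-\sqrt{\rho\ln M}\}$. These two inequalities give the lower bound.

For (\ref{eq:sharp}), apply Theorems~4 and~6 with fixed $\sigma_\pm$, pass to the limit, and then let $\sigma_\pm\to\sigma$. $\blacksquare$

Since $\rho\ln(1/\rho)\to0$ as $\rho\to0$, Theorem~1 shows that the loss vanishes in this limit exactly when $\rho\ln N\to0$.

\subsection{Collapse to Random Selection}
Serving a uniformly random bidder needs no records and gives each user $E[X]/k$. In very large networks this can be the best possible.

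\emph{Theorem 7}: Assume (\emph{A}1)--(\emph{A}4), and let $F$ have no atom and a nondecreasing hazard rate. If $J=\lfloor\frac12\log_kN\rfloor\ge1$, then every robust protocol satisfies
\[
\frac1N\sum_iV_i(\s_0)\le\frac{E[X]}k+\frac1{\rho J}+\frac1{\sqrt N}.
\]

\emph{Proof}: For $0\le j\le J$, let $A_j$ be the supremum over $\mathcal S$ of the $k^j$th largest payoff. These numbers lie in $[0,1]$ and are nonincreasing, so $A_j-A_{j+1}\le1/J$ for some $j<J$. Fix $\eta>0$. Choose a profile in which $k^{j+1}$ users have payoffs at least $A_{j+1}-\eta$, and divide these users into $k^j$ groups.

Suppose that every group has an outcome that lifts one of its members above $A_j$. By locality and Proposition~1(a), these outcomes can be realized one after another. This puts $k^j$ users above $A_j$, which is impossible. So in some group, $p_i=(A_j-V_i')/\rho\ge0$ for every member and every outcome. By Proposition~1(c),
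\[
u_i-E[p_i]=V_i-\frac{A_j-V_i}\rho\ge A_{j+1}-\eta-\frac{1/J+\eta}\rho .
\]

The $p_i$ act as nonnegative payments. By Proposition~1(c), given $h$, the expected value minus payment of a bidder with value $x$ is at most $\int_0^xq_i$. That of the helper is at most zero. With $f$ the density of $F$,
\[
E\Big[\int_0^Xq_i\Big]=E\Big[q_i(X)\frac{1-F(X)}{f(X)}\Big]\le E[q_i(X)]\,E[X],
\]
because $q_i$ is nondecreasing and $(1-F)/f$ is nonincreasing. Summing over the group gives $\sum_i(u_i-E[p_i])\le E[X]$. Letting $\eta\to0$, we obtain $A_J\le A_{j+1}\le E[X]/k+1/(\rho J)$. At $\s_0$, fewer than $k^J\le\sqrt N$ users have payoffs above $A_J$, and no payoff exceeds $1$. $\blacksquare$

\section{DISCUSSION}\label{sec:disc}

\subsection{Choosing a Protocol}
Changing groups is costly even in small networks. The loss of order $\rho$ that is possible for a fixed set of users \cite{BGS,BJ} becomes order $\rho^{2/3}$ already at $N=2k$. Credit is order-optimal up to $N=\rho^{-1/4}$, but it stores an account for every neighbor. For any fixed $\epsilon>0$ and $N\ge\rho^{-1/4-\epsilon}$, the quantities $\ln N$ and $\ln M$ have the same order. In that range the token auction of Theorem~2 is order-optimal whenever it applies. One number per user is then as good as unlimited local memory, up to a constant factor.

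\subsection{Scope of the Results}
The converse bounds use exact incentives and (\emph{R}1). They do not apply to approximate equilibria, or to protocols tuned to one known mobility process. This is why they are consistent with positive results for continuum models.

The protocols require the designer to know $F$, $\delta$ and an upper bound on $N$. They may destroy tokens and withhold service, so the guarantees concern discounted payoffs from the start, and not a steady state. Truthful bidding is an equilibrium, but we do not claim that it is the only one. Costly helping, correlated fading, and the equilibria of the unmodified second-price rule of \cite{MK} are not treated.

\section{Conclusion}\label{sec:concl}
Sequential partner selection with private budgets and changing roles has exact, nearly efficient equilibria in a finite network of sufficiently patient users, once the payments are suitably designed. For a single object under (\emph{A}1)--(\emph{A}4), the optimal loss of a robust local protocol was determined up to constant factors for all $N\ge2k$ and small $\rho$. The law changes at $N=\rho^{-1/4}$. Above this size, and while $\rho\ln N$ stays small, the leading constant is the standard deviation of a bidder's expected second-price payment.

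\appendix[Proof of Theorem 4]
Put $a=\sqrt\rho$ and $m_0=\sigma_+\sqrt{\rho\ln M}+2a\le d_+$. We choose three small constants in the order $\varepsilon$, $\eta$, $d_+$. The constants $c,C,A$ below depend only on $k,F,\sigma_+$.

\emph{Records.} Define
\[
\kappa(m)=\begin{cases}\eta/\rho,&m<0,\\[1mm] \dfrac{2\min\{\max\{m,a\},m_0\}}{\sigma_+^2\rho},&m\ge0,\end{cases}\qquad
\lambda(m)=\exp\Big(-\int_0^m\kappa\Big),\qquad\varphi(m)=\int_m^\infty\lambda .
\]
For small $d_+$ we have $2/(\sigma_+^2a)\le\kappa\le\eta/\rho$ everywhere.

User $i$ has a level $m_i$, initially $m_0$, and its token balance is $\varphi(m_i)$. It may also be an \emph{account holder}, and initially nobody is. Holders keep the accounts of Section~\ref{sec:upper} with $d=a$, and only with other holders. The capacity is
\[
Z_i=u^*-Aa-m_i+1\{i\text{ is a holder}\}\Big(a+\rho\sum_jv(\beta_{ij})\Big),
\]
where $A$ is fixed below. Whenever a meeting leaves a non-holder with $m_i\le a$, it becomes a holder with zero accounts, and its level is raised by $a$. This leaves $Z_i$ unchanged. By convexity, it destroys at least $\varphi(a)-\varphi(2a)\ge a\lambda(2a)\ge ca$ tokens.

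\emph{Invariants.} We show by induction that no meeting increases the token supply and that all capacities stay nonnegative. First we draw the consequences of the supply bound. Since $\lambda(m_0)\le e^{-m_0^2/(\sigma_+^2\rho)}\le1/M$, the initial supply is
\[
N\varphi(m_0)=N\lambda(m_0)/\kappa(m_0)\le Ca\rho^{-1/4}.
\]
Hence there are never more than $C\rho^{-1/4}$ holders. For every setting of their accounts,
\[
\Big|\rho\sum_jv(\beta_{ij})\Big|\le C\rho\cdot\rho^{-1/4}\cdot a^{-1/2}=Ca .
\]
Fix $A$ so that this bound is at most $(A-3)a$. Also $m_i\ge-a$, because $\varphi(-a)\ge(\rho/\eta)(e^{\eta/a}-1)$ exceeds the supply when $d_+$ is small. Therefore
\begin{equation}
\max\{a,m_i\}\le u^*-Z_i\le m_i+2Aa .\label{eq:inv}
\end{equation}

\emph{Meetings that move no tokens.} If all members have $m_i\le a$, then all are holders. By (\ref{eq:inv}), Proposition~5 applies, and we use it.

In every other meeting, call $i$ active if $m_i\le u^*-(2A+1)a$. By (\ref{eq:inv}), active users have $Z_i\ge a\ge(k+2)\rho$, and inactive users have $Z_i\le(2A+1)a\le u^*/k$. If nobody is active, run the lottery.

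\emph{Meetings that move tokens.} In the remaining case, run the weighted auction with weights $\lambda_i=\lambda(m_i)$ for active users and zero for the others. Let $\bar m=\min_{i\in\G}m_i$, $\bar\lambda=\lambda(\bar m)$ and $\alpha=1-\min_i\lambda_i/\bar\lambda$. Call the meeting \emph{balanced} if $\alpha\le\varepsilon$ and $\bar m\le\varepsilon$. In balanced meetings we will add a correction of magnitude at most $1$ to each transfer.

Set $m_i'=m_i-\rho z_i$, where $z_i$ is as in (\ref{eq:cap}). Then $|z_i|\le k+2$ and $Z_i'=Z_i+\rho z_i\ge0$. By Taylor's theorem, the supply changes by at most
\begin{equation}
\rho\sum_{i\in\G}\lambda(m_i)z_i+\frac{\rho^2}2\sum_{i\in\G}z_i^2\sup_{|m-m_i|\le(k+2)\rho}\kappa(m)\lambda(m).\label{eq:taylor}
\end{equation}

Suppose first that the meeting is not balanced. Since $\kappa\le\eta/\rho$, the second term of (\ref{eq:taylor}) is at most $C\eta\rho\bar\lambda$. Inactive users have $z_i=Z_i\le Ca$. By (\ref{eq:inv}) and Propositions~3 and~4(a), the first term is at most
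\[
\rho\bar\lambda\big(-\max\{a,\bar m\}-c\alpha^2+Ca\big)\le\rho\bar\lambda\big(-c\varepsilon^2+Ca\big).
\]
So (\ref{eq:taylor}) is negative once $\eta$ and $d_+$ are small compared with $\varepsilon^2$.

Now suppose that the meeting is balanced, so that everyone is active. The correction will cancel the random part of the second-order term. Put $Q=k\sigma^2-\sum_i(y_i^*)^2$ and $Q_i=E[Q\mid h,x_i]$, and define
\[
\xi_i=\frac{Q-Q_i}k+\frac1{k(k-1)}\sum_{j\ne i}Q_j ,
\]
evaluated at the bids. By (\ref{eq:ystar}), $E[Q\mid h]=0$. Hence $E[\xi_i\mid h,x_i]=0$ for every $x_i$. Also $\sum_i\xi_i=Q$ and $|\xi_i|\le C$.

Let $\mu=\max\{a,\bar m\}\le\varepsilon$ and $\theta=\mu/\sigma_+^2$, and add $\theta\xi_i$ to the transfer $y_i$. The correction has magnitude at most $C\varepsilon\le1$. It changes neither the incentives nor the mean transfer.

Since $\alpha\le\varepsilon$ and $\kappa\ge2/(\sigma_+^2a)$, the levels in $\G$ are within $C\varepsilon a$ of each other. One of them exceeds $a$. Take $\eta\le\varepsilon$, and $d_+$ so small that $(k+2)\rho\le\varepsilon a$ and $2Aa\le\varepsilon$. Then all the intervals in (\ref{eq:taylor}) lie in $(0,(1+C\varepsilon)\mu]$, and on them
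\[
\kappa(m)\lambda(m)\le(1+C\varepsilon)\,2\theta\bar\lambda/\rho .
\]
By (\ref{eq:inv}), $\mu\le u^*-Z_i\le C\varepsilon$. Proposition~4(b) then gives $z_i=y_i^*+O(\varepsilon)$ for all bids, and Proposition~3 gives
\[
\sum_i\lambda_iz_i\le\bar\lambda\big[-k(1-\varepsilon)\mu+\theta(Q+C\varepsilon)\big].
\]
Thus (\ref{eq:taylor}) is at most
\[
\rho\bar\lambda\Big[-k(1-\varepsilon)\mu+\theta\Big(Q+\sum_i(y_i^*)^2+C\varepsilon\Big)\Big]
=\rho\bar\lambda\mu\Big[-k(1-\varepsilon)+\frac{k\sigma^2+C\varepsilon}{\sigma_+^2}\Big].
\]
Since $\sigma_+>\sigma$, this is negative for small $\varepsilon$.

The supply therefore never increases, and every meeting satisfies (\ref{eq:cap}). By Proposition~2, each user obtains its initial capacity $u^*-m_0-Aa$. The loss is $\sigma_+\sqrt{\rho\ln M}+(A+2)\sqrt\rho$. $\blacksquare$

\end{document}
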